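\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\SS{\mathbb{S}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\cA{{\mathcal{A}}}
\def\one{\mathbf{1}}
\def\la{\lambda}
\def\wt{\langle\cdot\rangle}
\def\br#1{\langle #1\rangle}
\def\dist{\mathrm{dist}}
\numberwithin{equation}{section}

\title[Counting statistics for $\beta$-ensembles]{Counting statistics and largest holes \\ for $\beta$-ensembles on spheres and manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The spherical and harmonic ensembles have densities $|\psi|^2$, where $\psi$ is a Slater determinant. We study the densities $|\psi|^\beta$ for any fixed $\beta>0$. We show that the ratio of the probabilities of finding $m$ and $m-1$ points in a regular domain is given, up to a polynomial factor, by the $m$-th eigenvalue of the concentration operator. For the harmonic ensemble on $\SS^d$, $d\ge2$, the factor is polynomial in the radius of the domain in wavelengths, uniformly in the degree, as long as that eigenvalue is at most exponentially small in the radius. This yields the Jancovici--Lebowitz--Manificat laws for caps in both ensembles, for deviations exceeding the surface order by a logarithmic factor. It also yields the exact first-order size of the largest hole of the harmonic $\beta$-ensemble on every closed Riemannian manifold of dimension $d\ge 2$.
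\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The circular $\beta$-ensemble is the law of $N$ points on $\SS^1$ with density proportional to
\[
\prod_{1\le j<k\le N}|e^{\sqrt{-1}\theta_j}-e^{\sqrt{-1}\theta_k}|^\beta .
\]
For $\beta=2$ it is a determinantal point process (DPP), and the number of points in an arc is a sum of independent Bernoulli variables. This description is lost for general $\beta$. Nevertheless, Dyson \cite{D62} predicted that, to leading order, the logarithm of the probability of a long gap is just multiplied by $\beta/2$. Valk\'o and Vir\'ag \cite{VV10} proved this for the bulk scaling limit.

Katori and Shirai \cite{KS20} compared two extensions of the case $\beta=2$ to spheres. The \textit{spherical ensemble} on $\SS^2$ scales to the Ginibre process. The \textit{harmonic ensemble} on $\SS^d$ is built from the Laplace eigenfunctions of frequency at most $\la$, and it scales to the DPP with kernel
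\[
K^{(d)}(x,y)=(2\pi|x-y|)^{-d/2}J_{d/2}(|x-y|).
\]
The same limit appears on every closed manifold \cite{KS22}. Both densities are of the form $|\psi|^2$ for a Slater determinant $\psi$, and replacing $2$ by $\beta$ gives the analogues of the circular $\beta$-ensemble. The first is the Coulomb gas on $\SS^2$. The second, for $d\ge2$, is not given by a pair interaction.

In this article we show that the DPP governs the counting statistics at every $\beta>0$. Let $X(D)$ be the number of points in $D$, and let $\chi_1\ge\chi_2\ge\cdots$ be the eigenvalues of the kernel of the DPP restricted to $D$. We prove that
\begin{equation}
\frac{\PP_\beta(X(D)=m)}{\PP_\beta(X(D)=m-1)}\approx\Big(\frac{\chi_m}{1-\chi_m}\Big)^{\beta/2}.
\label{eq:principle}
\end{equation}
Under a Nikolskii-type inequality with polynomial constant, this holds for all $m$ up to a factor $N^{O(1)}$ (Theorem~\ref{thm:global}). Our main result, Theorem~\ref{thm:main}, is a local version for the harmonic ensemble. There $D$ is a regular subset of a ball of radius $R/\la$, we assume $\chi_m\ge e^{-O(R)}$, and the factor is $R^{O(1)}$, independently of $N$. It holds for $R\le\la/2$ on $\SS^d$, and for $R\le c\log\la$ on any closed manifold. The consequences are as follows, for every $\beta>0$ and $d\ge2$.

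\begin{enumerate}
\item On any closed manifold, the radius of the largest empty ball of the harmonic $\beta$-ensemble is asymptotic in probability to
\[
\frac1\la\Big(\frac{(d+1)^2\,d!}{\beta}\,\log N\Big)^{1/(d+1)}
\]
(Theorem~\ref{thm:cover}).
\item A ball of radius $R/\la$, with $1\ll R\le c\log\la$, is empty with probability $\exp\big(-(\beta+o(1))R^{d+1}/((d+1)^2d!)\big)$ (Theorem~\ref{thm:hole}).
\item On $\SS^d$, the number of points in a cap of radius $R/\la\le 1/4$ deviates from its mean by $R^\gamma$, $d-1<\gamma<d$, with probability $\exp(-R^{2\gamma-d+1+o(1)})$ (Theorem~\ref{thm:JLM}).
\item For the Coulomb gas on $\SS^2$, we find the logarithm of the law of the number of points in a cap, with its leading constant, for deviations much larger than $\sqrt{\log N}$ times the square root of the mean. The mean is assumed to be between $\log N$ and $N/2$ (Theorem~\ref{thm:coulomb}).
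\end{enumerate}

Putting $d=1$ and $\beta=2$ in the formula of (1) gives the largest gap of CUE found by Ben Arous and Bourgade \cite{BB13}. For the DPP with kernel $K^{(d)}$, the exponent $d+1$ in (2) was conjectured in \cite{TSZ08}, and the constant was computed by Gouraud, Le Doussal and Schehr \cite{GLS22}. For general $\beta$, ensembles $|\psi|^\beta$ in higher dimensions were studied at the macroscopic scale in \cite{B14,CMMO18,DN18}. Statement (4) is the prediction of Jancovici, Lebowitz and Manificat \cite{JLM93} above the perimeter scale. See \cite{S06,FL22} for the Ginibre process, and \cite{L21,T24} for upper bounds in the plane at general $\beta$.

Two ingredients of the proof are borrowed. One is Landau's dimension count for the concentration operator \cite{La67}. The other is the identity for $\beta$-th moments of Lagrange functions used in \cite{CMMO18,A18}. Ameur and Romero \cite{AR23} combined them to prove equidistribution for the planar Coulomb gas at low temperature. We apply them separately on each event $\{X(D)=m\}$, which gives two-sided bounds on rare events. Removing the dependence on $N$ needs a further argument, because the harmonic kernel decays slowly. This step is essential for (1), where $R^{d+1}$ is of order $\log N$.

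The paper is arranged as follows. Section 2 proves the global form of \eqref{eq:principle} and applies it to the Coulomb gas. Section 3 develops the localization of sums of eigenfunctions. Section 4 proves the local form of \eqref{eq:principle}, and Section 5 deduces (1)--(3).

\section{Counting statistics of $\beta$-ensembles}\label{sec:general}

\subsection{$\beta$-ensembles}

Let $(S,\mu)$ be a finite measure space, and let $H\subset L^2(\mu)$ be spanned by bounded orthonormal functions $e_1,\dots,e_N$. For $X=\{x_1,\dots,x_N\}$ put $\psi(X)=\det(e_i(x_j))$. The \textit{$\beta$-ensemble} $\PP_\beta$ of $H$ is the probability measure proportional to $|\psi|^\beta\mu^{\otimes N}$.

Almost surely $\psi(X)\ne0$. Each $x\in X$ then has a \textit{Lagrange function} $\ell_x\in H$, equal to $1$ at $x$ and to $0$ on $X\setminus x$, and $p=\sum_xp(x)\ell_x$ for $p\in H$. By Cramer's rule, $|\psi(X)\ell_x(y)|=|\psi((X\setminus x)\cup y)|$. Exchanging the names of $x$ and $y$ gives, for $F\ge0$,
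\begin{equation}
\EE_\beta\sum_{x\in X}\int F(X\setminus x,x,y)|\ell_x(y)|^\beta\mu(dy)
\le\EE_\beta\sum_{y\in X}\int F(X\setminus y,x,y)\mu(dx).
\label{eq:exchange}
\end{equation}

For $D\subset S$, let $\chi_1\ge\dots\ge\chi_N$ be the eigenvalues of the form $\|\one_Dp\|^2$ on $H$. Let $H_m$ be the span of the first $m$ eigenfunctions, and set
\[
r_m=\Big(\frac{\chi_m}{1-\chi_m}\Big)^{1/2},\qquad \pi_m=\PP_\beta(X(D)=m).
\]
Recall that $\PP_2(X(D)=0)=\prod_j(1-\chi_j)$.

\begin{thm}\label{thm:global}
Let $\mu(S)=1$. Suppose that
\[
\sup_F|p|\le T\|p\|_{L^{\min(\beta,2)}(F)}\qquad(p\in H,\ F\in\{D,D^c\}).
\]
If $0<\chi_m<1$, then with $\Gamma=N(NT^2)^\beta$,
\[
\Gamma^{-1}r_m^\beta\pi_{m-1}\le\pi_m\le\Gamma r_m^\beta\pi_{m-1}.
\]
\end{thm}
\begin{proof}
On either set $F$, the $L^\beta$, $L^2$ and supremum norms of $p\in H$ agree up to the factor $T$.

Suppose $X(D)=m-1$. Some $p\in H_m$ with $\|p\|=1$ vanishes on $X\cap D$. It satisfies $\sup_{D^c}|p|\le T\sqrt{1-\chi_m}$ and $\|p\|_{L^\beta(D)}\ge\sqrt{\chi_m}/T$. Since $p=\sum_{x\in X\setminus D}p(x)\ell_x$, we get
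\[
r_m^\beta\le(NT^2)^\beta\sum_{x\in X\setminus D}\int_D|\ell_x|^\beta d\mu .
\]
Integrating over $\{X(D)=m-1\}$ and using \eqref{eq:exchange} gives the first inequality.

Suppose $X(D)=m$. The span of the $\ell_x$, $x\in X\cap D$, contains some $p\ne0$ orthogonal to $H_{m-1}$. Then $\|\one_Dp\|\le r_m\|\one_{D^c}p\|$, so that $\sup_D|p|\le T^2r_m\|p\|_{L^\beta(D^c)}$. Since $p=\sum_{x\in X\cap D}p(x)\ell_x$, we get
\[
1\le(NT^2r_m)^\beta\sum_{x\in X\cap D}\int_{D^c}|\ell_x|^\beta d\mu .
\]
Now \eqref{eq:exchange} gives the second inequality.
\end{proof}

\subsection{Spherical $\beta$-ensemble}

Let $\mu$ be the uniform probability measure on $\SS^2$. In polar coordinates, let $H$ be spanned by the functions
\begin{equation}
\big(e^{\sqrt{-1}\phi}\sin(\theta/2)\big)^{j-1}\cos^{N-j}(\theta/2),\qquad 1\le j\le N.
\label{eq:monomials}
\end{equation}
Then $\PP_\beta$ is the Coulomb gas, with density proportional to $\prod_{j<k}\|u_j-u_k\|_{\R^3}^\beta$.

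\begin{thm}\label{thm:coulomb}
Fix $\beta>0$. Let $D$ be a cap with $\mu(D)=q$, where $\log N\le Nq\le N/2$, and put $h(x)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}$. Uniformly in $q$ and $0\le m\le N$,
\[
\log\pi_m=-\frac\beta2N^2\Big|\int_q^{m/N}h(x)dx\Big|
+O\Big(\big(|m-Nq|+\sqrt{Nq\log N}\big)\log N\Big).
\]
In particular, if $\sigma^2=Nq(1-q)$ and $\sigma\sqrt{\log N}\ll|m-Nq|\ll\sigma^2$, then
\[
\log\pi_m\sim-\frac{\beta|m-Nq|^3}{12\sigma^2}.
\]
\end{thm}
\begin{proof}
For $p\in H$, the function $|p|^2$ is a spherical polynomial of degree less than $N$. Apply Videnskii's form of Markov's inequality on the geodesic arcs in $F$ that start at a maximum point of $|p|$ on the closure of $F$. It shows that $|p|\ge\frac12\sup_F|p|$ on a subset of $F$ of measure at least $N^{-C}$. Hence Theorem~\ref{thm:global} applies with $T=N^C$.

Center $D$ at the pole. The functions \eqref{eq:monomials} are then the eigenfunctions, and $\chi_j$ is the probability that a binomial variable with parameters $(N,q)$ is at least $j$. The binomial law is unimodal, with weights $N^{O(1)}e^{-Nh(j/N)}$. Moreover $Nh$ varies by $O(\log N)$ on intervals of length $1/N$. Therefore
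\[
\log(\pi_j/\pi_{j-1})=-\frac\beta2\,\mathrm{sgn}(j-Nq)\,Nh(j/N)+O(\log N).
\]
Let $m_0$ maximize $\pi_m$, so that $\log\pi_{m_0}=O(\log N)$. The last formula forces $Nh(m_0/N)=O(\log N)$, and hence $|m_0-Nq|=O(\sqrt{Nq\log N})$. Summing the formula from $m_0$ to $m$ proves the theorem.
\end{proof}

\section{Sums of eigenfunctions near a ball}\label{sec:local}

Let $M$ be a closed connected smooth Riemannian manifold of dimension $d\ge2$. Let $H$ be the real span of the Laplace eigenfunctions with eigenvalues at most $\la^2$. On $\SS^d$ this is the space of polynomials of degree at most $n$, where $n\le\la$ and $n=\la+O(1)$.

\textit{From now on all distances are multiplied by $\la$.} Let $\Lambda=\sqrt{-\Delta}$ for the rescaled metric, and let $E_I$ be its spectral projections. Then $P=E_{[0,1]}$ is the projection onto $H$. Fix $z\in M$ and write $B_R$ for the open ball of radius $R$ about $z$. We assume that $R\ge R_0$ and that
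\begin{equation}
R\le c\log\la,\qquad\text{or}\qquad M=\SS^d\ \text{ and }\ R\le\la/2.
\label{eq:range}
\end{equation}
The constants $C,c,R_0$ may depend on $M$, on $\beta$ and on the parameters that are called fixed. They do not depend on $\la,R,z$ or $D$. For $\alpha\in\R$ put
\[
\br y=1+\frac{\dist(y,z)}R,\qquad [u]_\alpha=\sup\wt^\alpha|u|,\qquad\|u\|_\alpha=\|\wt^\alpha u\|_{L^2}.
\]

We use three standard facts. First, $\cos(t\Lambda)$ moves supports by at most $|t|$. Second, H\"ormander's local Weyl law \cite[Theorem 4.4]{H68} implies that, in normal coordinates at $z$,
\begin{equation}
|E_{[0,\tau]}(x,y)-\tau^dK^{(d)}(\tau x,\tau y)|\le C(1+|x|+|y|)^2/\la
\label{eq:weyl}
\end{equation}
for $0\le\tau\le2$ and $|x|,|y|\le\sqrt\la$. Third, fix an even $f\in C_c^\infty(-2,2)$ with $f=1$ on $[-1,1]$. The kernel of $f(\Lambda)$ and its derivatives decay faster than any power of the distance, uniformly in $\la$ (cf.\ \cite{GM09}). Since $p=f(\Lambda)p$ for $p\in H$, we have, for fixed $\alpha$, $j$ and $s>0$,
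\begin{equation}
[\nabla^jp]_\alpha\le C[p]_\alpha,\qquad[p]_\alpha\le C\|\wt^\alpha p\|_{L^s}.
\label{eq:bernstein}
\end{equation}
The second bound follows from the first by integrating near a point where $[p]_\alpha$ is attained.

\begin{lmm}\label{lem:poly}
Fix $\alpha$. There is $C_0$ with the following property. For each fixed $a\ge C_0$, every $p\in H$ with $[p]_\alpha\le1$ is within $(C_0/a)^{aR}$ on $B_{3R}$ of a polynomial of degree at most $aR$ in the normal coordinates.
\end{lmm}
\begin{proof}
Let $g$ be a function on $\R^d$ with spectrum in the ball of radius $2$ and $|g(x)|\le C(1+|x|)^{|\alpha|}$. Then $g$ is entire and $|g(\zeta)|\le Ce^{3|\zeta|}$. By Cauchy's estimate its homogeneous part of degree $j$ is at most $C(25R/j)^j$ for $|x|\le3R$. So a Taylor polynomial approximates $g$ as required.

On $\SS^d$ take $g=p\circ\exp_z$. Its spectrum lies in the unit ball, because $\cos(|x|/\la)$ and $x_i\sin(|x|/\la)/|x|$ have spectrum in the ball of radius $1/\la$.

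On a general $M$, restrict the integral $p=f(\Lambda)p$ to $|y|\le\la^\epsilon$ for a small $\epsilon>0$. Replace the kernel by the Euclidean one, using \eqref{eq:weyl} and $f(\Lambda)=-\int_0^2 f'(\tau)E_{[0,\tau]}d\tau$. This gives $g$ as above with $|p-g|\le\la^{-c'}$ on $B_{3R}$, which suffices when $R\le c\log\la$.
\end{proof}

Call a set \textit{thick} if it is a union of balls of radius one, open or closed.

\begin{lmm}\label{lem:ineq}
Fix $\alpha\in\R$ and $s,a>0$. The following hold for $p\in H$.
\begin{enumerate}
\item[(i)] If $F$ is thick, then $\sup_F\wt^\alpha|p|\le R^C\|\wt^\alpha p\|_{L^s(F)}+e^{-aR}[p]_\alpha$.
\item[(ii)] $[p]_\alpha\le e^{CR}\sup_{M\setminus B_R}\wt^\alpha|p|$. Hence the last term in {\rm(i)} can be dropped when $F\supset M\setminus B_R$.
\item[(iii)] For $m\ge CR^d$ there is a space of dimension less than $m/2$ that approximates every $p\in H$ within $e^{-aR}m^{-2}[p]_\alpha$ on $B_R$.
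\item[(iv)] If $\|p\|\le1$ and $\|\one_{B_R}p\|\le e^{-R}$, then $|p|\le e^{-R/2}$ on $B_{(1+c)R}$.
\end{enumerate}
\end{lmm}
\begin{proof}
By Markov's inequality, the supremum of a polynomial of degree $O(R)$ on a ball of radius at least one is at most $R^C$ times its $L^s$ norm there. Lemma~\ref{lem:poly}, applied at the center of each unit ball in $F$, now gives (i).

For (ii), let $[p]_\alpha=1$ be attained in $B_R$, and let $q$ be the polynomial of Lemma~\ref{lem:poly} with parameter $a'$. Chebyshev's inequality on rays gives $\sup_{B_R}|q|\le C_1^{a'R}\sup_{B_{3R}\setminus B_{2R}}|q|$ with an absolute constant $C_1$. For $a'=2C_0C_1$ the approximation error is absorbed.

For (iii), piecewise Taylor approximation and \eqref{eq:bernstein} achieve the error $C(R^d/m)^4[p]_\alpha$, while Lemma~\ref{lem:poly} achieves $e^{-3aR}[p]_\alpha$. The better of the two is at most their geometric mean.

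For (iv), note that $|p|\le C$, and take $q$ of degree $O(R)$ within $e^{-R}$ of $p$ on $B_{3R}$. Then $|q|\le R^Ce^{-R}$ on $B_R$. By Chebyshev's inequality, passing to $B_{(1+c)R}$ costs at most a factor $e^{C\sqrt c\,R}$.
\end{proof}

The next lemma says that the spectral measure of a function supported in $B_R$ cannot change abruptly at frequency one. Put $\delta=R^{-3}$.

\begin{lmm}\label{lem:spectral}
Fix $a>0$ and assume $\la\ge R^4$. For $u\in L^2(B_R)$,
\[
\|E_{[1-\delta,1+\delta]}u\|\le R^C\min\big\{\|E_{[0,1-\delta)}u\|,\|E_{(1+\delta,\infty)}u\|\big\}+e^{-aR}\|u\|.
\]
\end{lmm}
\begin{proof}
Let $\|u\|=1$, and suppose first that $R\le c\log\la$. By \eqref{eq:weyl}, $\|E_Iu\|^2=\int_Ih+O(R^C/\la)$ for intervals $I\subset[0,2]$, where
\[
h(\tau)=\iint u(x)u(y)\,\partial_\tau\big(\tau^dK^{(d)}(\tau x,\tau y)\big)dxdy .
\]
This function is entire, is nonnegative for $\tau\ge0$, and is bounded by $e^{CR}$ for $|\tau|\le4$. So on $[0,2]$ it is within $e^{-3aR}$ of a polynomial $q$ of degree $O(R)$. Let $I$ be $[\frac12,1-2\delta]$ or $[1+2\delta,\frac32]$. The inequalities of Chebyshev and Markov give
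\[
\sup_{|\tau-1|\le2\delta}|q(\tau)|\le C\sup_I|q|\le CR^2\int_I|q|,
\]
and the assertion follows.

On $\SS^d$, the projection onto the spherical harmonics of degree $l$ has the kernel
\[
\frac{c_dd_l}{\mathrm{vol}(M)}\int_0^\pi(\cos\theta+\sqrt{-1}\sin\theta\cos t)^l\sin^{d-2}t\,dt .
\]
Here $\theta=\dist(x,y)/\la\le2R/\la\le1$, and the multiplicity $d_l$ is a polynomial in $l$ of degree $d-1$. The logarithm of the bracket is $O(\theta)$. Hence the mass of $u$ in degree $l$ equals $\la^{-1}h(l/\la)$ for an entire function $h$ with the same bound as before. The corresponding eigenvalue of $\Lambda$ is $l/\la+O(1/\la)$. Since $1/\la\le R^{-4}$, the same argument applies with Riemann sums in place of integrals.
\end{proof}

We can now replace an element of $H$ by a rapidly decaying one that is almost unchanged on a given set. The cost outside the set is only polynomial, even when the function is exponentially larger inside.

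\begin{prp}\label{prp:J}
Fix $\alpha,a>0$. For every measurable $D\subset B_R$ there is a linear map $J:H\to H$ such that
\begin{align*}
\|\one_D(Jp-p)\|&\le e^{-aR}\|p\|_{-\alpha},\\
\|\one_{D^c}Jp\|_\alpha&\le R^C\|\one_{D^c}p\|_{-\alpha}+e^{-aR}\|p\|_{-\alpha}.
\end{align*}
\end{prp}
\begin{proof}
If $\la<R^4$, then $\wt\le R^C$ and we take $Jp=p$. Otherwise choose even cutoffs $0\le f_\pm\le1$ as follows: $f_-=1$ on $[0,1-\delta]$ and $f_-=0$ on $[1,\infty)$, while $f_+=1$ on $[0,1]$ and $f_+=0$ on $[1+\delta,\infty)$. By mollifying indicator functions with a Gevrey bump we can arrange that $|\hat f_\pm(t)|\le Ce^{-c\sqrt{\delta|t|}}$. Write $f_\pm$ also for $f_\pm(\Lambda)$, and put $\rho=R^6$.

By finite propagation speed, the parts of $f_\pm$ that connect $B_R$ with $B_\rho^c$, or $B_\rho$ with $B_{2\rho}^c$, have norm at most $e^{-cR^{3/2}}$ between any of our weighted spaces. We call such terms negligible.

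Let $\eta=e^{-2aR}$, $u=\one_Dp$, $u'=p-u$ and $b=\|u'\|_{-\alpha}+\eta\|p\|_{-\alpha}$. Since $f_+p=p$, we have
\[
(1-f_+)u=-(1-f_+)u'.
\]
The left side is negligible outside $B_\rho$, and the right side has norm at most $R^Cb$ on $B_\rho$. Thus $\|E_{(1+\delta,\infty)}u\|\le R^Cb$, and Lemma~\ref{lem:spectral} gives
\begin{equation}
\|E_{[1-\delta,\infty)}u\|\le R^Cb.
\label{eq:highfreq}
\end{equation}
Up to a negligible term, $p-f_-u$ agrees on $D$ with
\[
v=(f_+-f_-)u+f_+(\one_{B_\rho}u').
\]
This function has spectrum in $[0,1+\delta]$, and $\|v\|\le R^Cb$.

Define $w\in L^2(D)$ by $(\one_Df_-^2\one_D+\eta^2)w=\one_Dv$. By Lemma~\ref{lem:spectral} again,
\[
\|f_-w\|^2+\eta^2\|w\|^2=(w,v)\le\|v\|\,\|E_{[0,1+\delta]}w\|\le R^Cb\,(\|f_-w\|+\eta\|w\|).
\]
Hence $\|f_-w\|+\eta\|w\|\le R^Cb$.

Set $Jp=f_-u+f_-^2w$. It belongs to $H$ and is linear in $p$. On $D$ we have $Jp-p=-\eta^2w$ up to a negligible term, which proves the first bound. On $D^c$ we have $f_-u=-(1-f_-)u$, so \eqref{eq:highfreq} gives $\|\one_{D^c}Jp\|\le R^Cb$. The weight costs a factor $R^C$ on $B_\rho$. Outside $B_\rho$ the function $Jp$ is negligible, because $u$ and $w$ are supported in $B_R$ and have norms at most $e^{CR}\|p\|_{-\alpha}$.
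\end{proof}

\section{Harmonic $\beta$-ensembles}\label{sec:harmonic}

Let $\PP_\beta$ be the $\beta$-ensemble of the space $H$ of Section~\ref{sec:local}, for a fixed $\beta>0$. We keep the assumption \eqref{eq:range} and put
\[
\kappa=\frac{d+1}\beta,\qquad W(X)=\sum_{x\in X}\br x^{-d-1}.
\]
We first exclude gross overcrowding.

\begin{lmm}\label{lem:crowd}
$\EE_\beta e^{2RW}\le e^{CR^{d+1}}$.
\end{lmm}
\begin{proof}
Fix a large $a$ and let $CR^d\le m\le N$. Freeze $N-m$ of the points. As a function of the remaining points $y_1,\dots,y_m$, the determinant $\psi$ is a multiple of $\Phi=\det(p_i(y_j))$, where the $p_i\in H$ are linearly independent.

Let $(y_j^0)$ maximize $|\Phi|\prod_j\br{y_j}^{-\kappa}$. Change the basis so that $p_i(y^0_j)=\br{y_j^0}^\kappa\delta_{ij}$. The maximum is then $1$, and $[p_i]_{-\kappa}\le1$ by Cramer's rule. Using \eqref{eq:bernstein} in each variable gives
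\[
1\le C^m\int_{M^m}|\Phi|^\beta\prod_j\br{y_j}^{-d-1}dy .
\]
If all $y_j$ lie in $B_R$, the matrix $(p_i(y_j))$ has norm at most $Cm$. By Lemma~\ref{lem:ineq}(iii), at least $m/2$ of its singular values are at most $e^{-a'R}/m$, with $a'$ as large as we wish. So $|\Phi|\le(Ce^{-a'R/2})^m$ on $B_R^m$. Integrating over the frozen points, we obtain
\begin{equation}
\EE_\beta\,(X(B_R))_m\le e^{-aRm}\,\EE_\beta W^m,
\label{eq:factorial}
\end{equation}
where $(k)_m=k(k-1)\cdots(k-m+1)$.

Covering $M$ by balls of radius $R$ shows that $W$ is at most $C$ times a convex combination of the numbers of points in such balls. Let $\nu\le N$ be the supremum over $z$ of the $L^m$ norm of $X(B_R)$. Then $\EE_\beta W^m\le(C\nu)^m$. Since $k^m\le(2m)^m+2^m(k)_m$, the bound \eqref{eq:factorial} gives
\[
\nu^m\le(2m)^m+(2Ce^{-aR})^m\nu^m,
\]
and hence $\nu\le4m$. Inserting this in \eqref{eq:factorial} and dividing by $m!$ yields $\PP_\beta(X(B_R)\ge m)\le(Ce^{-aR})^m$. Thus $\EE_\beta e^{aRX(B_R)/2}\le e^{CR^{d+1}}$ for every center. Jensen's inequality completes the proof.
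\end{proof}

Let $G$ be the event $\{W\le R^{d+1}\}$. The lemma implies
\begin{equation}
\PP_\beta(G^c)\le e^{-R^{d+2}},\qquad\PP_\beta(X(B_R)>CR^d)\le e^{-R}.
\label{eq:G}
\end{equation}

Call a measurable set $D\subset B_R$ \textit{regular} if both $D$ and $D^c$ are thick. The ball $B_R$ is regular. For regular $D$ and fixed $a$,
\begin{equation}
\sum_j\chi_j\le CR^d,\qquad1-\chi_1\ge e^{-CR},\qquad\chi_m\le e^{-aR}m^{-2}\quad(m\ge CR^d).
\label{eq:eigen}
\end{equation}
The first bound follows from \eqref{eq:weyl}, the second from Lemma~\ref{lem:ineq}(i) and (ii), and the third from Lemma~\ref{lem:ineq}(iii).

\begin{thm}\label{thm:main}
Fix $\beta,L>0$. Assume $R\ge R_0$ and \eqref{eq:range}, and let $D\subset B_R$ be regular. For every $m\ge1$ with $\chi_m\ge e^{-LR}$,
\[
R^{-C}\Big(\frac{\chi_m}{1-\chi_m}\Big)^{\beta/2}\le\frac{\PP_\beta(X(D)=m)}{\PP_\beta(X(D)=m-1)}\le R^C\Big(\frac{\chi_m}{1-\chi_m}\Big)^{\beta/2}.
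\]
\end{thm}
\begin{proof}
Let $J$ be given by Proposition~\ref{prp:J} with $\alpha=\kappa+d+1$. There and in Lemma~\ref{lem:ineq}, we take $a$ large compared with $L$ and with the constants in the lower bounds $e^{-CR}$ below.

\textit{Step 1: moving a point into $D$.} Let $\chi_m\ge e^{-LR}$, $X\in G$ and $X(D)=m-1$. Choose $p_0\in H_m$ with $\|p_0\|=1$ such that $p=Jp_0$ vanishes on $X\cap D$. Proposition~\ref{prp:J} and \eqref{eq:eigen} give
\[
\|\one_Dp\|\ge\tfrac12\sqrt{\chi_m},\qquad\|\one_{D^c}p\|_\alpha\le R^C\sqrt{1-\chi_m},\qquad\|p\|\le R^C.
\]
By Lemma~\ref{lem:ineq}(i) and (ii), it follows that
\[
\|p\|_{L^\beta(D)}\ge R^{-C}\sqrt{\chi_m},\qquad|p|\le R^C\sqrt{1-\chi_m}\,\wt^{-\alpha}\ \text{ on }D^c.
\]
The expansion $p=\sum_{x\in X\setminus D}p(x)\ell_x$ shows that
\[
|p(y)|\le R^C\sqrt{1-\chi_m}\;W(X)\max_{x\in X\setminus D}\br x^{-\kappa}|\ell_x(y)|.
\]
Therefore $r_m^\beta\le R^C\sum_{x\in X\setminus D}\br x^{-d-1}\int_D|\ell_x|^\beta$. We have $\int\wt^{-d-1}\le CR^d$, and $m\le CR^d$ by \eqref{eq:eigen}. So \eqref{eq:exchange} yields
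\begin{equation}
r_m^\beta\,\PP_\beta(X(D)=m-1,\ G)\le R^C\pi_m.
\label{eq:up}
\end{equation}

\textit{Step 2: moving a point out of $D$.} Let $m\ge1$ be arbitrary, and put $\tilde r_m=\max(r_m,e^{-LR})$. Let $X\in G$ and $X(D)=m$, so that $m\le R^C$. In the span of the $\ell_x$, $x\in X\cap D$, choose $p$ with $\|p\|_{-\alpha}=1$ and $Jp\perp H_{m-1}$.

Put $b=\|\one_{D^c}p\|_{-\alpha}$. Lemma~\ref{lem:ineq}(i) and (ii) give
\[
e^{-CR}\le b\le R^C\sup_{D^c}\wt^{-\kappa}|p|\le R^C\|\wt^{-\kappa}p\|_{L^\beta(D^c)} .
\]
Since $\|\one_DJp\|\le r_m\|\one_{D^c}Jp\|$, Proposition~\ref{prp:J} gives $\|\one_Dp\|\le R^C\tilde r_mb$. By Lemma~\ref{lem:ineq}(i), also $\sup_D|p|\le R^C\tilde r_mb$. Inserting $p=\sum_{x\in X\cap D}p(x)\ell_x$ in the upper bound for $b$, we find
\[
1\le R^C\tilde r_m^\beta\sum_{x\in X\cap D}\int_{D^c}|\ell_x(y)|^\beta\br y^{-d-1}dy.
\]
Let $\cA$ be any event that is preserved when a point is moved from $D$ to $D^c$. Such a move increases $W$ by at most one. So \eqref{eq:exchange} yields
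\begin{equation}
\PP_\beta(\cA,\ X(D)=m,\ G)\le R^C\tilde r_m^\beta\,\PP_\beta(\cA,\ X(D)=m-1).
\label{eq:down}
\end{equation}

\textit{Step 3: removing $G$.} Put $\Pi=\prod_j\max(r_j,1)$. By \eqref{eq:eigen}, $\Pi\le e^{CR^{d+1}}$. Iterate \eqref{eq:down} from each $m\le CR^d$ down to zero, and use \eqref{eq:G} for the errors. This gives
\begin{equation}
\PP_\beta(\cA)\le2e^{-R}+R^{CR^d}\,\Pi^\beta\,\PP_\beta(\cA,\ X(D)=0).
\label{eq:empty}
\end{equation}
In particular $\pi_0\ge e^{-CR^{d+1}}$. At most $CR^d$ indices satisfy $\chi_m\ge e^{-LR}$. Induction with \eqref{eq:up} and \eqref{eq:G} shows that $\pi_m\ge e^{-CR^{d+1}}$ for all of them. For these indices, and for $\cA$ the whole space, $G$ can therefore be omitted from \eqref{eq:up} and \eqref{eq:down} at the cost of a factor $2$.
\end{proof}

\section{Charge fluctuations and holes}\label{sec:applications}

\subsection{Caps on $\SS^d$}

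Let $M=\SS^d$, $R_0\le R\le\la/4$ and $D=B_R$. By rotation invariance, $\bar m=\EE_\beta X(D)$ equals $\sum_j\chi_j$ for every $\beta$. Put $\nu(t)=\#\{j:\log r_j>t\}$. The upper bounds below use Newman's rational functions \cite{N64}. For the use of rational approximation in the one-dimensional problem, see \cite{KRD21}.

\begin{prp}\label{prp:plunge}
For $C\log R\le t\le R/4$, both $\bar m-\nu(t)$ and $\nu(-t)-\bar m$ lie between $ctR^{d-1}$ and $CtR^{d-1}\log R$.
\end{prp}
\begin{proof}
A unit vector $p\in H_{\nu(t)}$ has $\|\one_{D^c}p\|\le e^{-t}$. Apply Lemma~\ref{lem:ineq}(iv), with $t$ in place of $R$, to the balls of radius $t$ that touch $D$ from outside. It shows that the mass of $p$ outside $B_{R-ct}$ is at most $R^{-d}$. Hence
\[
(1-R^{-d})\nu(t)\le\mathrm{tr}(P\one_{B_{R-ct}}P)\le\bar m-c'tR^{d-1}.
\]
Using balls inside $D$ instead, we see that a unit vector orthogonal to $H_{\nu(-t)}$ has mass at most $R^{-d}$ in $B_{R+ct}$. Together with the last bound of \eqref{eq:eigen} for this ball, this gives
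\[
\bar m+c'tR^{d-1}\le\mathrm{tr}(P\one_{B_{R+ct}}P)\le\nu(-t)+C.
\]
This proves the lower bounds.

By \eqref{eq:eigen}, $\nu(t)-C\le\bar m\le\nu(-t)+C$. It remains to bound $\nu(-t)-\nu(t)$. The singular values of $(1-P)\one_D$ on $H$ are $\sqrt{\chi_j(1-\chi_j)}$, and they are at least $e^{-t}/2$ when $|\log r_j|\le t$. So it suffices to find a subspace of codimension at most $CtR^{d-1}\log R$ on which this operator has norm at most $e^{-2t}$.

Let $(\theta,\omega)$ be polar coordinates about $z$. The space $H$ is the orthogonal sum of the sectors
\[
\{Y(\omega)\sin^l\theta\;q(\cos\theta):\deg q\le n-l\},
\]
where $Y$ runs over an orthonormal basis of spherical harmonics on $\SS^{d-1}$ and $l=\deg Y$. If $p$ lies in the sum of the sectors with $l>CR$, it is orthogonal in $L^2(D)$ to the polynomial of Lemma~\ref{lem:poly}. Hence $\|\one_Dp\|\le e^{-R}\|p\|$. There are $O(R^{d-1})$ other sectors.

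Put $\theta_0=R/\la$ and
\[
\zeta=\frac{\cos\theta_0-\cos\theta}{2-\cos\theta_0-\cos\theta}\in[-1,1].
\]
Then $\zeta<0$ exactly on $D$, and $|\zeta|\ge c/R$ outside the layer $|\la\theta-R|<1$. Define
\[
Q(\zeta)=\prod_{0\le j\le C\log R}(2^{-j}+\zeta)^{\lceil2t\rceil},\qquad g=\frac{Q(-\zeta)^2}{Q(\zeta)^2+Q(-\zeta)^2}.
\]
For $c/R\le\zeta\le1$, all the ratios $|2^{-j}-\zeta|/(2^{-j}+\zeta)$ are at most $1$, and one of them is at most $1/3$. Thus $0\le g\le1$ everywhere, and $|g-\one_D|\le e^{-4t}$ outside the layer.

The function $g$ is rational in $\cos\theta$, of degree $O(t\log R)$. In each remaining sector we require that $q$ be divisible by the denominator of $g$, with a quotient of degree so small that $gp\in H$. We also require that $p$ vanish to order $Ct$ at $\theta=\theta_0$. These are $O(t\log R)$ linear conditions per sector.

Let $p$ be a sum of such functions. Bernstein's inequality on great circles and Taylor's formula give $|p|\le e^{-4t}\|p\|$ on the layer. Therefore
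\[
\|(1-P)\one_Dp\|\le\|(\one_D-g)p\|\le R^Ce^{-4t}\|p\|,
\]
which completes the proof.
\end{proof}

\begin{thm}\label{thm:JLM}
Fix $\beta>0$ and $d\ge2$. On $\SS^d$, let $R_0\le R\le\la/4$ and $CR^{d-1}\log^2R\le\Delta\le cR^d$. For either sign,
\[
\exp\Big(-\frac{C\Delta^2}{R^{d-1}}\Big)\le\PP_\beta\big(\pm(X(B_R)-\bar m)\ge\Delta\big)\le\exp\Big(-\frac{c\Delta^2}{R^{d-1}\log R}\Big).
\]
\end{thm}
\begin{proof}
Put $t=c_1\Delta/(R^{d-1}\log R)$ and $t'=C_1\Delta/R^{d-1}$, with $c_1$ small and $C_1$ large. The range of $\Delta$ is chosen so that $t/\log R$ is large and $t'\le R/4$. Proposition~\ref{prp:plunge} gives
\[
\log r_m\le-t\quad(m\ge\bar m+\Delta/2),\qquad\log r_m>t\quad(m\le\bar m-\Delta/2),
\]
and $|\log r_m|\le t'$ for $|m-\bar m|\le\Delta+1$. In particular, Theorem~\ref{thm:main} with $L=1$ applies to every $m\le\bar m+\Delta+1$.

Beyond distance $\Delta/2$ from $\bar m$, each outward step in this range multiplies $\pi_m$ by at most $e^{-\beta t/2}$. This bounds the lower tail, and also $\pi_{m_*}$ for $m_*=\lceil\bar m+\Delta\rceil$, by $e^{-c\Delta t}$. Summing \eqref{eq:down} over $m>m_*$ gives $\PP_\beta(X(D)\ge m_*)\le2\pi_{m_*}+2\PP_\beta(G^c)$. The upper bounds follow.

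Consequently $\pi_{m_0}\ge R^{-C}$ for some $m_0$ with $|m_0-\bar m|<\Delta$. Either tail is reached from $m_0$ in at most $2\Delta+1$ steps, and each step multiplies $\pi_m$ by at least $e^{-Ct'}$. This proves the lower bounds.
\end{proof}

\subsection{Holes on manifolds}

We return to a general closed manifold $M$ of dimension $d\ge2$.

\begin{thm}\label{thm:hole}
Fix $\beta>0$. Assume $R\ge R_0$ and \eqref{eq:range}. For every regular $D\subset B_R$,
\begin{equation}
\Big|\log\PP_\beta(X(D)=0)-\frac\beta2\log\PP_2(X(D)=0)\Big|\le CR^d\log R.
\label{eq:holecomp}
\end{equation}
As $R\to\infty$, uniformly in $z$ and in $\la$ with $R\le c\log\la$,
\begin{equation}
\log\PP_\beta(X(B_R)=0)\sim-\frac{\beta R^{d+1}}{(d+1)^2\,d!}.
\label{eq:dyson}
\end{equation}
\end{thm}
\begin{proof}
We have $(1-\chi_j)\max(r_j,1)^2=\max(\chi_j,1-\chi_j)$, and this lies between $e^{-2\chi_j}$ and $1$. Hence
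\begin{equation}
\Pi^{-2}=e^{O(R^d)}\,\PP_2(X(D)=0).
\label{eq:Pi}
\end{equation}
The lower bound for $\pi_0$ in \eqref{eq:holecomp} now follows from \eqref{eq:empty}. Let $k=\#\{j:r_j>1\}\le CR^d$. Theorem~\ref{thm:main} gives $1\ge\pi_k\ge R^{-Ck}\Pi^\beta\pi_0$, which is the upper bound.

It remains to prove \eqref{eq:dyson} for $\beta=2$. Let $K_R$ be the restriction of $K^{(d)}$ to the Euclidean ball of radius $R$. By \eqref{eq:weyl}, its eigenvalues differ from the $\chi_j$ by at most $R^C/\la$, which is much less than $1-\chi_1$. For both operators, the eigenvalues after the first $CR^d$ are at most $1/2$ and have sum $O(R^d)$. Thus
\[
\log\PP_2(X(B_R)=0)=\log\det(1-K_R)+O(R^d).
\]

We now follow the computation in \cite{GLS22} and justify the passage to the limit. Separation of variables gives
\[
\det(1-K_R)=\prod_{l\ge0}F_{l+d/2-1}^{\,g_l},\qquad g_l\sim\frac{2l^{d-2}}{(d-2)!}.
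\]
Here $g_l$ is the dimension of the space of spherical harmonics of degree $l$ on $\SS^{d-1}$. The factor $F_\nu$ is $\det(1-K_\nu)$ for the kernel
\[
K_\nu(x,y)=\sqrt{xy}\int_0^1J_\nu(\tau x)J_\nu(\tau y)\tau\,d\tau
\]
on $L^2(0,R)$. It is the hard-edge gap probability of the Laguerre ensemble with weight $x^\nu e^{-x}$.

For integer $\nu$, it is known that $F_\nu$ is the probability that a Poisson sample of mean size $R^2/4$ in a square contains no increasing chain longer than $\nu$ \cite{BF03}. By the large deviation theorem of \cite{Se98}, when $\nu/R\to t$,
\[
-R^{-2}\log F_\nu\to h(t):=\Big(\frac14-t+\frac34t^2-\frac{t^2}2\log t\Big)\one_{\{t\le1\}}.
\]
The density of the ordered Laguerre eigenvalues is log-supermodular. By the FKG inequality, $F_\nu$ is therefore nondecreasing in the real parameter $\nu$. This extends the limit to half-integers, and it gives the domination $-\log F_\nu\le-\log F_0=R^2/4$.

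The orders $\nu\ge3R$ are negligible, because $|J_\nu(x)|\le(x/2)^\nu/\Gamma(\nu+1)$ bounds the trace of $K_\nu$ by $R^2(eR/2\nu)^{2\nu}$. Finally, $h(1)=h'(1)=0$ and $h''(t)=-\log t$ on $(0,1)$. Dominated convergence and two integrations by parts give
\[
-\frac{\log\det(1-K_R)}{R^{d+1}}\to\frac2{(d-2)!}\int_0^1t^{d-2}h(t)dt=-\frac2{d!}\int_0^1t^d\log t\,dt .
\]
The last expression equals $2/((d+1)^2d!)$.
\end{proof}

\begin{thm}\label{thm:cover}
Let $M$ be a closed connected smooth Riemannian manifold of dimension $d\ge2$, and let $\beta>0$. Let $\varrho_\la$ be the covering radius of the harmonic $\beta$-ensemble in the original metric. Then, as $\la\to\infty$,
\[
\frac{\la\,\varrho_\la}{(\log N)^{1/(d+1)}}\longrightarrow\Big(\frac{(d+1)^2\,d!}\beta\Big)^{1/(d+1)}\qquad\text{in probability}.
\]
\end{thm}
\begin{proof}
Define $R_*$ by $\beta R_*^{d+1}=(d+1)^2d!\log N$, and fix $0<\epsilon<1$. Since $N\asymp\la^d$, we have $R_*=o(\log\la)$. So \eqref{eq:dyson} applies to $R=(1\pm\epsilon)R_*$.

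Let $R=(1+\epsilon)R_*$. If $\la\varrho_\la>R+1$, then some ball of radius $R$ centered on a fixed $1$-net is empty. The net has $O(N)$ points, and each ball is empty with probability $N^{-(1+\epsilon)^{d+1}+o(1)}$. So this event has probability $o(1)$.

Let $R=(1-\epsilon)R_*$, and choose disjoint balls $D_1,\dots,D_k$ of radius $R$ with $k=N^{1-o(1)}$. Let $\cA_j$ be the event that every $D_i$ with $i\ne j$ is occupied. It is preserved when a point leaves $D_j$. The events $\cA_j\cap\{X(D_j)=0\}$ are disjoint, so one of them has probability at most $1/k$. For that $j$, we use \eqref{eq:empty}, \eqref{eq:Pi} and the case $\beta=2$ of \eqref{eq:dyson} to get
\[
\PP_\beta(\la\varrho_\la<R)\le\PP_\beta(\cA_j)\le2e^{-R}+N^{(1-\epsilon)^{d+1}-1+o(1)}\to0.\qedhere
\]
\end{proof}

\begin{rem}
On $\SS^d$, pull the harmonic $\beta$-ensemble back to a tangent space and scale it by $\la$, as in \cite{KS20}. The intensities are uniformly bounded. Hence the family is tight, and the counts in balls converge along convergent subsequences. Our constants do not depend on $\la$, so Theorem~\ref{thm:JLM} and \eqref{eq:dyson} hold for every limit process. We make no claim about uniqueness of the limit for $\beta\ne2$, or about deviations smaller than $R^{d-1}\log^2R$.
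\end{rem}

\end{document}
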